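# Recovery guarantee of weighted low-rank approximation without knowing the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted low-rank approximation recovers a low-rank matrix $M^*$ from $M=M^*+N$ by trusting some entries more than others. Li, Liang and Risteski showed that any non-degenerate weight matrix $W$ with a sufficient spectral gap gives error proportional to $\|W\odot N\|_2$. Their algorithm must be given $W$, and choosing $W$ well requires knowing $n^2$ noise levels, each of which is seen through one sample.

We determine the cost of not knowing them. Let the noise entries be independent, symmetric and unimodal, for instance Gaussian with arbitrary unknown variances. We give a polynomial-time algorithm that receives no weights, yet competes with every such $W$ whose entries are at most $n^{3/4-\eta}$. Its error is at most $\|W^{7/6}\odot N\|_2$, with the power taken entrywise, up to factors polynomial in the rank, the regularity parameters and $\log n$. There is no dependence on the condition number. The exponents $7/6$ and $3/4$ are optimal for all estimators. For symmetric noise that need not be unimodal, the optimal power of $W$ is $3/2$.

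The main obstacle is that the good weights cannot be estimated. We instead learn a mask under which the *expected* weights of a robust score have a spectral gap, using the unknown $W$ only as a comparator in the analysis.

## 1 Introduction

The entries of a data matrix are rarely equally reliable. The usual response is to fit a low-rank matrix by minimizing $\sum_{i,j}W_{ij}(M_{ij}-\widetilde M_{ij})^2$, with small weights on the noisy entries [Srebro and Jaakkola, 2003]. Li, Liang and Risteski [2016] justified this practice. If the ground truth is incoherent, and $W$ is non-degenerate and spectrally close to the all-one matrix, then alternating minimization has error proportional to $\|W\odot N\|_2$. For well-chosen weights, this can be arbitrarily smaller than $\|N\|_2$.

The benefit depends on knowing which entries to trust. If the noise levels have no structure, this cannot be learned entry by entry. Even with $M^*$ in hand, a small residual may come from an accurate measurement or from a lucky inaccurate one, and the lucky ones can be the great majority. How much of the guarantee survives when good weights exist but nobody supplies them?

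In this paper we show that most of it survives. For independent, symmetric and unimodal noise, one algorithm that uses no weights achieves

$$
\|\widetilde M-M^*\|_F\ \le\ \widetilde O\Big(\min\big\{\|W^{7/6}\odot N\|_2,\ \|W\|_\infty^{1/6}\,\|W\odot N\|_2\big\}\Big)+\epsilon
$$

for every admissible $W$ with $\|W\|_\infty\le n^{3/4-\eta}$. Here $\widetilde O$ hides polynomial factors in the rank, the regularity parameters and $\log(n/\epsilon)$. The noise levels may be chosen by an adversary who knows $M^*$ and $W$. The reliable entries need not be placed at random, and the others need not have any moments.

The loss of $\|W\|_\infty^{1/6}$ is unavoidable, even for rank one and Gaussian noise. Once the weights exceed $n^{3/4}$ by a polynomial factor, the displayed bound fails for every estimator. Our algorithm thus covers, in polynomial time, essentially the whole range in which the bound is true.

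**Further results.** The algorithm also outputs an upper bound on its own error, which is valid whether or not good weights exist. With a different score function it handles all independent symmetric noise. The loss is then $\|W\|_\infty^{1/2}$, which is again optimal.

## 2 Related work

The closest work is that of Li et al. [2016], whose assumptions and benchmark we adopt. Song et al. [2025] accelerated their algorithm. Both take $W$ as input. In semi-random matrix completion, Cheng and Ge [2018] and Kelner et al. [2024] reweight the observed entries so that they behave like a hidden good sample. We borrow this idea. In their problem the usable entries are visible, whereas in ours they are not.

Estimating one number from samples with unknown variances was studied by Chierichetti et al. [2014], Pensia et al. [2022] and Devroye et al. [2023]. Liang and Yuan [2020] introduced the subset-of-signals model, in which $d$ of $n$ samples have variance at most one. For $d\ge n^{1/4}$ they proved a lower bound of order $(n/d^4)^{1/6}$, which Compton and Valiant [2024] matched up to logarithms; see also Han et al. [2026]. Our exponents originate in this scalar problem, and our lower bound uses the mixture of Liang and Yuan. Compton and Schramm [2026] study the analogous question for linear regression. In our problem the design is unknown too, and the noise levels may be correlated with it. Maleki et al. [2026] list efficient optimal estimation under unstructured heterogeneity as an open direction.

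For matrices, Zhang et al. [2022], Landa et al. [2026] and Bao et al. [2026] develop spectral methods for heteroskedastic noise, and Montanari et al. [2018] adapt to an unknown common noise law. Robust PCA [Candès et al., 2011; Chen et al., 2013] and PCA with oblivious outliers [d'Orsi et al., 2021] allow almost all entries to be corrupted, provided that the accurate ones are placed at random. We know of no earlier guarantee relative to an arbitrary unknown weight matrix with a spectral gap.

Several of our tools are standard. Linearizing a robust score is the idea of one-step estimators [Bickel, 1975]. Multiplicative updates with a cap are used as in Barak et al. [2009]. The factorization norm was combined with spectral gaps by Heiman et al. [2014]. A coarse global step followed by row and column regressions appears in Kelner et al. [2023].

## 3 Problem definition and assumptions

For a matrix $X$, write $X^i$ for row $i$ and $X_j$ for column $j$. A *line* is a row or a column. We use $\odot$ for the entrywise product and $E$ for the all-one matrix. Powers of $W$ with fractional exponents are entrywise. We need the following norms.

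- $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ are the spectral, Frobenius and nuclear norms.
- $\|X\|_1$ and $\|X\|_\infty$ are entrywise norms.
- $\|X\|_{\rm line}$ is the largest Euclidean norm of a line, so $\|X\|_{\rm line}\le\|X\|_2$.
- $\|X\|_{\rm fac}=\min_{X=PQ^\top}\max_{i,j}\|P^i\|\|Q^j\|$ is the factorization norm, which is computable by semidefinite programming.
- For a vector or matrix $z$, $|z|_r$ is the $r$-th root of the *average* of the $r$-th powers of its absolute entries.

We observe $M=M^*+N\in\mathbb R^{n\times n}$ under two assumptions.

**(A0)** *Noise is independent and symmetric.* The $N_{ij}$ are independent and symmetric about zero. Their laws are unknown and may all differ. In the *unimodal case*, each law is also unimodal, with an atom at zero allowed.

**(A1)** *Ground truth is incoherent.* $M^*=U\Sigma V^\top$ has rank $k$, $\|M^*\|_2\le1$, and $\|U^i\|^2,\|V^i\|^2\le\mu k/n$ for all $i$.

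We compete with deterministic non-negative matrices $W$ that satisfy the conditions of Li et al. [2016].

**(A2)** *Weights have a spectral gap.* $\|W-E\|_2\le\gamma n$.

**(A3)** *Weights are not degenerate.* $V^\top\mathrm{diag}(W^i)V\succeq\lambda I$ and $U^\top\mathrm{diag}(W_j)U\succeq\lambda I$ for all $i,j$.

Let $D_1$ be the largest line sum of $W$.

When $W$ is known, no noise assumption is needed. When it is unknown, some assumption is. For example, let $M$ equal $1/n$ on a random half of its entries and $-1/n$ on the rest. Each of $\pm E/n$ is then a ground truth for which some admissible $W$ has $W\odot N=0$.

The unimodal case includes Gaussian, Laplace and Cauchy noise of arbitrary scales. By conditioning, $W$ may depend on any hidden variables given which (A0) holds, such as random variances.

## 4 Algorithm and results

The algorithm receives $M$, an accuracy $\epsilon\in(0,1)$, a constant $\eta\in(0,1/2)$, and an integer

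$$\Lambda\ge\max\{\Lambda_0,\ \mu k,\ \log(n/\epsilon)\},$$

where $\Lambda_0$ is a large absolute constant. It uses a score $\psi$ and an exponent $\omega$:

$$
\begin{aligned}
\text{unimodal case:}\quad&\psi(x)=x(1+x^2)^{-3/4}, &&\omega=2/3,\\
\text{general case:}\quad&\psi(x)=\textstyle\int_0^x(1+y^2)^{-1/2-1/\log n}\,dy, &&\omega=1 .
\end{aligned}
$$

The first is proportional to the derivative of $(1+x^2)^{1/4}$, a smoothed form of the familiar $\ell_{1/2}$ loss. The other parameters are

$$
p=\lceil 6/\eta\rceil,\quad \rho=\Lambda^{-12},\quad \gamma_0=\rho^{4p},\quad q=\gamma_0^3\Lambda^{-9},\quad B=\big(\gamma_0^2q\Lambda^{-3}n^{1/2-4/p}\big)^{1/\omega}.
$$

The algorithm keeps an estimate $\widehat M$ and an error level $\theta$, and sets $\tau=n^{4/p}\theta/\gamma_0$. It reads the data only through *queries*. A query takes a mask $m\in[0,1]^{n\times n}$ and reads each previously unread entry independently with probability $q$. It returns two matrices, given on the entries just read by

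$$
\widehat F_{ij}=\frac{m_{ij}B\tau}{q}\,\psi\Big(\frac{M_{ij}-\widehat M_{ij}}{\tau}\Big),\qquad
\widehat A_{ij}=\frac{m_{ij}B}{q}\,\psi'\Big(\frac{M_{ij}-\widehat M_{ij}}{\tau}\Big),
$$

and equal to zero elsewhere.

**Algorithm 1 (Main).**

1. Set $\widehat M=0$ and $\theta=\Lambda/n$.
2. While $B\ge1$ and $n\theta>\epsilon$, perform the following round. If a call to Reweight gives up, go directly to step 3.
   - (a) Obtain $\widehat F$ from Reweight without features. Let $X$ be its Frobenius projection onto $\{X:\|X\|_{\rm fac}\le2\Lambda\rho^{-4}\theta,\ |X|_p\le\theta\}$. Set $M'=\widehat M+X$.
   - (b) Set $M''=\mathrm{Update}(M',4\rho\theta)$.
   - (c) Set $M'''=\mathrm{Update}(M'',\Lambda^6\rho\theta)$, with the roles of rows and columns exchanged.
   - (d) Replace $\widehat M$ by $M'''$ and $\theta$ by $\theta/2$.
3. Output $\widetilde M=\widehat M$ and $\mathrm{err}=n\theta$.

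**Algorithm 2 (Update$(M',\delta)$).**

1. Let $XSY_0^\top$ be the part of the SVD of $M'$ with singular values above $4n\delta$, scaled so that $X^\top X=Y_0^\top Y_0=nI$.
2. *Clipping.* Let the feature $y_j$ minimize $\|S(y-Y_0^j)\|$ subject to $\|y\|\le2\sqrt\Lambda$. For a matrix $K$, write $H_i(K)=\frac1n\sum_jK_{ij}y_jy_j^\top$.
3. Obtain $\widehat A,\widehat F,t$ from Reweight with these features.
4. Return the matrix with entries $\langle a_i,y_j\rangle$, where
$$J_i=H_i(\widehat A)+t_iS^{-2},\qquad a_i=J_i^{-1}\,\frac1n\sum_j(\widehat F_{ij}+\widehat A_{ij}\widehat M_{ij})\,y_j .$$

For a set $\mathcal I$ of rows, let $\mathcal C(\mathcal I)$ consist of the $K\in\mathbb R^{\mathcal I\times[n]}$ with $\|K-E\|_2\le3\gamma_0n$. When features are given, we also require a witness $t\in\mathbb R^n_{\ge0}$ with

$$
|t|_{p/2}\le2\delta^2,\qquad H_i(K)+t_iS^{-2}\succeq\frac1{4\Lambda}I\quad(i\in\mathcal I).
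$$

The set $\mathcal C(\mathcal I)$ is convex and compact.

**Algorithm 3 (Reweight).** Start with $\mathcal I=[n]$. Matrices below are restricted to the rows in $\mathcal I$. Give up if $\mathcal C(\mathcal I)$ is empty, or if $\Lambda^5\gamma_0^{-2}$ queries do not suffice.

1. Set $m=1/B$ on the rows in $\mathcal I$, and $m=0$ elsewhere.
2. Query $m$. Find $K\in\mathcal C(\mathcal I)$ minimizing $\|\widehat A-K\|_1$, with its witness $t$.
3. If this distance is at most $\gamma_0n|\mathcal I|$, *retire* each row $i$ with $\|\widehat A^i-K^i\|_1\le2\gamma_0n$: record $\widehat A^i,\widehat F^i,t_i$ and remove $i$ from $\mathcal I$. Return the recorded rows if $\mathcal I$ is empty, and otherwise go to step 1.
4. If the distance is larger, duality gives $Z$ with $\|Z\|_\infty\le1$ and $\langle Z,\widehat A-K'\rangle>\gamma_0n|\mathcal I|$ for all $K'\in\mathcal C(\mathcal I)$. Call a line *heavy* if its sum in $\widehat A$ exceeds $2\Lambda n$. Form $Z'$ from $Z$ by adding $1$ along each heavy line. With $h=\gamma_0/(72\Lambda)$, set $m_{ij}\leftarrow\min\{1,m_{ij}e^{-hZ'_{ij}}\}$ and go to step 2.

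The whole algorithm makes at most $n$ queries. It runs in polynomial time, with SVDs and convex programs treated as exact steps.

**Theorem 1 (Main, unimodal noise).** *Suppose (A0) and (A1) hold in the unimodal case, and let $C=400\lceil6/\eta\rceil$.*

1. *With probability at least $1-n^{-3}$, the output has rank at most $k$ and*
$$\|\widetilde M-M^*\|_F\le\mathrm{err},\qquad\|\widetilde M-M^*\|_\infty\le n^{\eta-1}\,\mathrm{err}.$$
2. *Let $W$ satisfy (A2) and (A3) with*
$$\gamma\le\Lambda^{-C},\qquad\lambda\ge1/\Lambda,\qquad D_1\le\Lambda n,\qquad\|W\|_\infty\le\Lambda^{-C}n^{3/4-\eta}.$$
*Then with probability at least $1-n^{-2}$, part 1 holds and*
$$\mathrm{err}\le\Lambda^C\,\|W^{7/6}\odot N\|_{\rm line}+\epsilon .$$

The line norm here is at most both $\|W^{7/6}\odot N\|_2$ and $\|W\|_\infty^{1/6}\|W\odot N\|_2$, which gives the bound in the introduction. For two-valued weights, the theorem is a matrix version of the subset-of-signals rate.

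**Corollary 2.** *Suppose (A1) holds and the noise entries are independent centered Gaussians. Suppose their variances are at most $\sigma^2$ on the edges of an unknown $d$-regular bipartite graph, and arbitrary elsewhere. Let $W$ be $n/d$ times its adjacency matrix. If $\gamma\le\Lambda^{-C}$, $\lambda\ge1/\Lambda$ and $d\ge\Lambda^Cn^{1/4+\eta}$, then with high probability*

$$\frac1n\|\widetilde M-M^*\|_F\le O(\Lambda^C)\,\sigma\Big(\frac n{d^4}\Big)^{1/6}+\frac\epsilon n .$$

Indeed, a chi-squared tail bound gives $\|W^{7/6}\odot N\|_{\rm line}=O((n/d)^{7/6}\sigma\sqrt d)$.

**Remarks.** Since the algorithm does not see $W$, Theorem 1 applies to the best admissible weights for the noise at hand. Corollary 2 recovers a typical entry about as accurately as one can estimate a single mean from $n$ samples, of which $d$ are good. We have not optimized $C$. The sharp part of the result is the dependence on $n$ and on the weights.

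**Theorem 3 (Main, symmetric noise).** *Without unimodality, Theorem 1 holds with $W^{3/2}$ in place of $W^{7/6}$ and $n^{1/2-\eta}$ in place of $n^{3/4-\eta}$.*

**Theorem 4 (Lower bound).** *There is $c>0$ such that the following holds for large $n$ and $2\le L\le cn/\log n$. For every estimator $\widetilde M$ there exist*

- *a rank-one $M^*$ with $\mu=1$ and $\|M^*\|_2=1$,*
- *weights $W\in\{0,L\}^{n\times n}$ with $\gamma=O(\sqrt{L/n})$, $\lambda\ge1/2$ and $D_1\le2n$, and*
- *independent centered Gaussian noise entries,*

*such that with probability at least $1/4$,*

$$\|\widetilde M-M^*\|_2\ \ge\ \tfrac14\ \ge\ c\,\max\{L^{1/6},\,L^{3/2}/n\}\,\|W\odot N\|_2 .$$

*With independent symmetric noise in place of Gaussian noise, the maximum can be replaced by $L^{1/2}$.*

**Remarks.** For these weights, $L^{1/6}W=W^{7/6}$ and $L^{1/2}W=W^{3/2}$. Hence neither power can be lowered. Moreover, $L^{3/2}/n$ overtakes $L^{1/6}$ at $L=n^{3/4}$, so the exponent $3/4$ in Theorem 1 cannot be raised.

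### 4.1 Comparison with prior work

The table compares guarantees when each line has about $d$ entries with noise level $\sigma$. The error is the root mean square over entries. We suppress logarithms, the rank and the regularity parameters.

| | Accurate entries | Positions known | Range of $d$ | Error |
|---|---|---|---|---|
| Li et al. [2016] | any expander with (A3) | yes | above a constant | $\sigma/\sqrt d$ |
| Chen et al. [2013] | random | no | $d\gtrsim n^{1/2}$ | exact when $\sigma=0$ |
| d'Orsi et al. [2021] | random | no | nontrivial for $d\gtrsim n^{1/2}$ | $(\sigma+\lVert M^*\rVert_\infty)\sqrt n/d$ |
| Theorem 3 | any expander with (A3) | no | $d\gtrsim n^{1/2+\eta}$ | $\sigma\sqrt n/d$ |
| Theorem 1 | any expander with (A3) | no | $d\gtrsim n^{1/4+\eta}$ | $\sigma(n/d^4)^{1/6}$ |

The earlier results have much smaller hidden factors. Li et al. allow arbitrary noise and a $\gamma$ independent of $n$, while ours must be inverse polylogarithmic. Their bound depends on the condition number, and ours does not. The result of d'Orsi et al. requires only bounded entries in place of incoherence.

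## 5 Proof sketch

We ignore powers of $\Lambda$ in this section. Complete proofs are in the appendix.

### 5.1 Update

Let $\Delta=M^*-\widehat M$ have entries much smaller than $\tau$. The score of entry $(i,j)$ then has expectation close to $w_{ij}\Delta_{ij}$, where $w_{ij}>0$ depends on the unknown noise law. A query with mask $m$ therefore behaves like a weighted observation of $\Delta$ with weights $A=m\odot w$. Two issues arise.

**The first issue.** Inaccurate entries contribute variance even when they contribute little weight. Put $\Theta=B^{2/3}\tau$. Under the unimodal score, an entry with noise scale $\sigma\ge\tau$ has weight $w\approx(\Theta/\sigma)^{3/2}$ and variance at most about $\Theta^2(w+1)$. Hence *every* mask for which $A$ has line sums about $n$ produces noise of spectral norm about $\Theta\sqrt n$, whatever the noise scales are.

Also, $w_{ij}\ge W_{ij}$ once $\Theta\ge W_{ij}^{2/3}\sigma_{ij}$. This is needed only for most of the $W$-mass of each line. By Markov's inequality, it suffices that $n\Theta^2\gg\sum_jW_{ij}(W_{ij}^{2/3}\sigma_{ij})^2$, and likewise for columns. This is the source of the power $7/6$.

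**The second issue.** The matrix $w$ need not have a spectral gap, since a few very accurate blocks can outweigh everything else. The mask $W/w$ would repair this, but it cannot be estimated. Fitting a mask to the observed $\widehat A$ would fit the noise.

Instead we test whether $\widehat A$ is close to a convex set that contains $W+(\widehat A-A)$. If it is not, a separating matrix $Z$ satisfies

$$0\ll\langle Z,\ \widehat A-(W+\widehat A-A)\rangle=\langle Z,A-W\rangle .$$

The noise cancels, however strongly $Z$ depends on it. A multiplicative change of the visible mask is the same multiplicative change of the invisible $A$, so it decreases the relative entropy between $W$ and $A$. This can happen only a few times. When the test passes, $A$ has the spectral properties we need, although it may look nothing like $W$.

### 5.2 Proofs of main results

We keep $\Delta$ in the linear range of the score by tracking $|\Delta|_p$. Step (a) makes the average error small. Steps (b) and (c) then repair the rows and the columns, using the fact that a spectral gap gives contraction in $\ell_p$. The ridge parameters $t_i$ absorb the errors in features with small singular values, which removes the condition number.

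## 6 Conclusion

Under symmetric unimodal noise, not knowing the weights changes the recovery guarantee from $W\odot N$ to $W^{7/6}\odot N$. This loss is necessary, and it can be achieved in polynomial time. Our algorithm is not practical. It remains to reduce the powers of $\Lambda$, and to decide whether a simple reweighted least-squares iteration has the same guarantee.

## A Preliminaries

Throughout, $O(\cdot)$ hides absolute constants, and $\Lambda_0$ is large compared with them. Note that $p\ge12$. Put

$$\gamma_1=\Lambda^3\sqrt{\gamma_0},\qquad\zeta=\gamma_0^2n^{-4/p},\qquad T=\Lambda^7\gamma_0^{-2}.$$

We assume $B\ge1$ until Section B.6. The definition of $B$ then gives $n\ge\gamma_0^{-10}$ and $B\le\gamma_0^2n^{3/4}$. There are at most $2\Lambda$ rounds, and hence at most $T\le n$ queries.

**Noise scales.** By Khinchine's theorem [Feller, 1971, V.9], a symmetric unimodal variable has the law of $\sigma\xi$, where $\xi$ is uniform on $[-1,1]$ and independent of $\sigma\ge0$. A general symmetric variable has this form with $\xi$ uniform on $\{\pm1\}$. We condition on the scales. Thus $N_{ij}=\sigma_{ij}\xi_{ij}$, with deterministic $\sigma_{ij}$ and independent $\xi_{ij}$.

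**Bernstein's inequality** [Tropp, 2012]. Let $X$ have independent centered entries bounded by $R$, whose variances sum to at most $\nu$ on every line. Then

$$\Pr[\|X\|_2\ge x]\le2n\exp\big(-x^2/(2\nu+2Rx/3)\big).$$

The same bound holds for the absolute inner product of a fixed line with a fixed vector in $[-1,1]^n$.

**Entrywise products.** We have

$$\|D\odot G\|_*\le\|D\|_*\|G\|_{\rm fac},\qquad\text{and in particular}\quad\|G\|_*\le n\|G\|_{\rm fac}.\tag{1}$$

For $D=xy^\top$ and $G=PQ^\top$, this follows from $\|D\odot G\|_*\le\|\mathrm{diag}(x)P\|_F\|\mathrm{diag}(y)Q\|_F$. The general case follows by summing over the SVD of $D$.

The next lemma is a standard converse to the mixing lemma; compare Bollobás and Nikiforov [2004].

**Lemma 5.** *If $|x^\top Xy|\le\alpha\|x\|\|y\|$ for all $x,y\in\{0,\pm1\}^n$, then $\|X\|_2\le(1+\log n)\alpha$.*

*Proof.* Let a unit vector have sorted absolute entries $z_1\ge\dots\ge z_n$, and put $z_{n+1}=0$. It equals $\sum_l(z_l-z_{l+1})\chi_l$, where $\chi_l$ is its sign vector on the $l$ largest coordinates. By Cauchy–Schwarz,

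$$\sum_l(z_l-z_{l+1})\sqrt l=\sum_lz_l(\sqrt l-\sqrt{l-1})\le\sqrt{1+\log n}.$$

Decompose both top singular vectors in this way. ∎

**Lemma 6 (Mixing).** *Let $A\ge0$ have row sums at most $4\Lambda n$ and $\|A-E\|_2\le\gamma_1n$. Then $|Az/n|_r\le|z|_1+\rho^2|z|_r$ for all $z$ and $2\le r\le p$.*

*Proof.* The operator $(A-E)/n$ has norm at most $\gamma_1$ on $\ell_2$ and at most $5\Lambda$ on $\ell_\infty$. By Riesz–Thorin interpolation, its norm on $\ell_r$ is at most $5\Lambda\gamma_1^{2/p}\le5\Lambda^2\rho^4\le\rho^2$. Also $|Ez/n|_r\le|z|_1$. ∎

## B Proofs for the algorithm

We prove Theorems 1 and 3 together. Whenever $W$ appears, it satisfies the hypotheses of part 2 of the relevant theorem. Statements that do not mention $W$ do not require it to exist. We state the results on Update for rows, and they apply to columns by transposition.

### B.1 The score

Both scores are odd and satisfy $|\psi|\le\Lambda$ and $|\psi'|\le1$.

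**Lemma 7 (Score).** *There is an absolute $c_1\in(0,1/2]$ with the following property. Let $s\ge0$ and $\varphi(z)=\mathbb E\,\psi(s\xi+z)$. For $|z|\le c_1$, the number $w=B\varphi'(z)$ satisfies:*

- *(a) $0<w\le B$ and $w+1/n\ge c_1B\min\{1,s^{-1/\omega}\}$.*
- *(b) $|B\varphi(z)-wz|=O(wz^2)$.*
- *(c) $B^2\,\mathbb E[\psi(s\xi+z)^2+\psi'(s\xi+z)^2]=O(\Lambda^2B^{2\omega}(w+1))$.*

*Proof.* We first show that $|\varphi''(z)|=O(\varphi'(0))$ for $|z|\le1$.

In the unimodal case, $\varphi'(0)=\psi(s)/s=(1+s^2)^{-3/4}$, interpreted by continuity at $s=0$. For $s\le2$, the claim holds because $\psi''$ is bounded. For $s>2$, it follows from

$$\varphi''(z)=\frac{\psi'(z+s)-\psi'(z-s)}{2s},\qquad|\psi'(x)|=\frac{|1-x^2/2|}{(1+x^2)^{7/4}}\le(1+x^2)^{-3/4}.$$

In the general case $|\psi''|\le\psi'$, so $|\varphi''(z)|\le\varphi'(z)\le e\,\varphi'(0)$.

For small $c_1$, the claim gives $\varphi'(z)\ge\varphi'(0)/2>0$. Since $\varphi(0)=0$, Taylor's theorem gives (b). Part (a) is now immediate in the unimodal case. In the general case, $\varphi'(0)=\psi'(s)\ge e^{-5}(1+s^2)^{-1/2}$ if $s\le n^2$, while $B/s\le1/n$ if $s>n^2$. This proves (a).

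Part (c) in the general case follows from the bounds on $|\psi|$ and $|\psi'|$. In the unimodal case, $\psi(x)^2+\psi'(x)^2\le2(1+x^2)^{-1/2}$. The average of this last function over an interval of length $2s$ is largest when the interval is centered at zero. The expectation in (c) is therefore at most $2\,\mathrm{arcsinh}(s)/s$. This decreases in $s$ and is $O(\log(2+s)/(1+s))$.

If $s\ge B^{2/3}$, the expectation is thus $O(\Lambda B^{-2/3})$. If $s\le B^{2/3}$, it is

$$O\big(\Lambda B^{1/3}(1+s)^{-3/2}\big)=O(\Lambda B^{-2/3}w).$$

Multiplying by $B^2$ proves (c). ∎

### B.2 Clipping

Consider a call Update$(M',\delta)$, and let $d_j=\|(M'-M^*)_j\|/\sqrt n$. We call its input *valid* if

$$|d|_2\le\delta,\qquad|d|_p\le\delta/\rho,\qquad\rho\theta\le\delta\le\theta .$$

Let $x_i^*$ be row $i$ of $UU^\top X$, and define

$$a_i^*=Sx_i^*,\qquad b_{ij}=M^*_{ij}-\langle a_i^*,y_j\rangle .$$

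**Lemma 8 (Clipping).** *For a valid input:*

- *(a) The features have dimension at most $k$, $\|x_i^*\|\le\sqrt\Lambda$, and $|b_{ij}|\le\sqrt\Lambda\,d_j+5\Lambda\delta$.*
- *(b) The numbers $t_i^*=\frac1n\sum_jW_{ij}d_j^2$ satisfy $|t^*|_{p/2}\le2\delta^2$ and $H_i(W)+t_i^*S^{-2}\succeq\frac9{32\Lambda}I$.*

*Proof.* (a) Since $\|M'-M^*\|_2\le n\delta$, at most $k$ singular values are kept. The bound on $x_i^*$ follows from (A1) and $\|X\|_2\le\sqrt n$.

We have $Y_0=M'^\top XS^{-1}/n$. Define $Y^*=M^{*\top}XS^{-1}/n$, with rows $y_j^*$. Since $S\succeq4\delta I$,

$$\|Y_0-Y^*\|_2\le\sqrt n/4,\qquad\|S(Y_0^j-y_j^*)\|\le d_j .$$

The columns of $Y^*$ lie in the span of $V$, so $\|y_j^*\|\le\frac54\sqrt\Lambda$. Clipping is thus a projection, in the norm $\|S\cdot\|$, onto a convex set that contains $y_j^*$. Hence

$$\|S(y_j-y_j^*)\|\le d_j.\tag{2}$$

Let $\Pi=XX^\top/n$. The matrix with entries $M^*_{ij}-\langle a_i^*,y_j^*\rangle$ is $UU^\top(I-\Pi)M^*$. Its spectral norm is at most $\|(I-\Pi)M'\|_2+n\delta\le5n\delta$. Its column and row spaces lie in the spans of $U$ and $V$, so its entries are at most $5\Lambda\delta$ in absolute value. Together with (2), this bounds $b_{ij}$.

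(b) Lemma 6 gives $|t^*|_{p/2}\le|d|_2^2+\rho^2|d|_p^2\le2\delta^2$. For any vector $v$, (A3) gives

$$\frac1n\sum_jW_{ij}\langle v,y_j^*\rangle^2\ge\frac\lambda n\|Y^*v\|^2\ge\frac9{16\Lambda}\|v\|^2 .$$

By (2), $\langle v,y_j^*\rangle^2\le2\langle v,y_j\rangle^2+2d_j^2\|S^{-1}v\|^2$. Substituting proves the claim. ∎

### B.3 Queries

Generate the sampling in advance by giving the entries independent geometric labels $\ell_{ij}\ge1$ with parameter $q$. Query number $u$ reads the entries with label $u$.

Within a round, let $\Delta=M^*-\widehat M$. Let $w_{ij}$ be the number $w$ of Lemma 7 for $s=\sigma_{ij}/\tau$ and $z=\Delta_{ij}/\tau$. The matrix $w$ is fixed throughout the round. For query $u$, let $A$ and $F$ be the expectations of $\widehat A$ and $\widehat F$ given the past. Unread entries are still independent with their original laws, so

$$A_{ij}=m_{ij}\,w_{ij}\,\mathbf 1\{\ell_{ij}\ge u\}.$$

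Call the query *regular* if $|\Delta|_p\le\theta$ and all line sums of $A$ are at most $4\Lambda n$. Regularity is determined by the past.

**Lemma 9 (Queries).** *For a regular query, $A\ge0$ and*

$$|F_{ij}-A_{ij}\Delta_{ij}|=O(\gamma_0\theta A_{ij}).\tag{3}$$

*Let $G$ be $\widehat A-A$ or $(\widehat F-F)/\tau$. Given the past, each of the following holds with probability at least $1-n^{-10}$:*

- *$\|G\|_2\le\zeta n$.*
- *A given line of $G$ has absolute inner product at most $\zeta n$ with a given vector in $[-1,1]^n$.*

*Proof.* We have $\|\Delta\|_\infty\le n^{2/p}\theta$. Hence $|\Delta_{ij}|/\tau\le\gamma_0\le c_1$ and $\Delta_{ij}^2/\tau\le\gamma_0\theta$. Lemma 7(a,b) gives the first assertions.

The entries of $G$ are independent, centered and bounded by $2\Lambda B/q$. By Lemma 7(c) and $m_{ij}\le1$, their variances are $O(q^{-1}\Lambda^2B^{2\omega}(A_{ij}+1))$. On a line these sum to $O(q^{-1}\Lambda^3B^{2\omega}n)$. Since $B^{1-\omega}\le\sqrt n$ and $\log n\le\Lambda$, Bernstein's inequality bounds both deviations by

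$$O(\Lambda^2q^{-1}B^\omega\sqrt n)\le\Lambda^3q^{-1}B^\omega\sqrt n=\zeta n.\qquad∎$$

Let $\mathcal G$ be the event that every regular query satisfies the spectral bounds, and the line bounds for the following test vectors:

- the all-one vector, on every line;
- inside Update, on each row $i$ and for all feature coordinates $l,l'$, the vectors with $j$-th entries
$$\frac{y_{jl}y_{jl'}}{4\Lambda},\qquad\frac{y_{jl}}{2\sqrt\Lambda},\qquad\frac{(b_{ij}-\Delta_{ij})y_{jl}}{2\sqrt\Lambda\,\tau},$$
whenever they lie in $[-1,1]^n$.

These vectors are determined by the past, and there are $O(n^3)$ of them per query. Thus $\Pr[\mathcal G]\ge1-n^{-3}$. For any matrix $K$, and for regular queries on $\mathcal G$, we have

$$\|H_i(K)\|_2\le4\Lambda\|K^i\|_1/n,\qquad\|H_i(\widehat A-A)\|_2\le4\Lambda^2\zeta.\tag{4}$$

### B.4 Reweighting

We first show that whatever Reweight returns is usable. For a call that returns, assemble $\widehat A,\widehat F,A,F$ by taking each row from the query at which it was retired.

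**Lemma 10 (Returned weights).** *Suppose $\mathcal G$ holds and $|\Delta|_p\le\theta$. Every query of a call to Reweight is regular. If the call returns, the assembled matrices satisfy:*

- *(a) $A\ge0$ has row sums at most $4\Lambda n$, and $\|A-E\|_2\le\gamma_1n$.*
- *(b) $\|\widehat F-A\odot\Delta\|_2\le\gamma_1\theta n$.*
- *(c) If features are given, then $J_i\succeq I/(5\Lambda)$, $t_iS^{-2}\preceq2J_i$ and $|t|_{p/2}\le4\Lambda\delta^2$.*

*Proof.* After step 1, the entries of $A$ are at most $1$, so the next query is regular. Suppose a regular query leads to step 4. On a heavy line $Z'\ge0$, so its sum in $A$ does not increase. Any other line has sum at most $2\Lambda n+\zeta n\le3\Lambda n$, and this grows by a factor of at most $e^h\le4/3$. By induction, all queries are regular.

Each execution of step 3 that passes the test retires at least half of $\mathcal I$. The rows are therefore retired in at most $2\Lambda$ groups.

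(a) The bound on row sums follows from regularity. Write

$$A-E=\big[(K-E)-(\widehat A-A)\big]+(\widehat A-K),$$

with $K$ assembled in the same way. The bracket has spectral norm at most $4\gamma_0n$ on each group, and so at most $8\Lambda\gamma_0n$ overall. The rows of $\widehat A-K$ have $\ell_1$ norm at most $2\gamma_0n$. The columns of $A-E$ have $\ell_1$ norm at most $9\Lambda^2n$. For $x,y\in\{0,\pm1\}^n$, it follows that

$$
\begin{aligned}
|x^\top(A-E)y|&\le8\Lambda\gamma_0n\|x\|\|y\|+\min\{2\gamma_0n\|x\|^2,\ 9\Lambda^2n\|y\|^2\}\\
&\le13\Lambda\sqrt{\gamma_0}\,n\|x\|\|y\| .
\end{aligned}
$$

Lemma 5 gives (a).

(b) Since $\zeta\tau=\gamma_0\theta$, summing over the groups gives $\|\widehat F-F\|_2\le2\Lambda\gamma_0\theta n$. By (3) and $\|A\|_2\le2n$, we also have $\|F-A\odot\Delta\|_2=O(\gamma_0\theta n)$.

(c) The definition of $\mathcal C(\mathcal I)$ and (4) give $J_i\succeq(\frac1{4\Lambda}-8\Lambda\gamma_0)I\succeq I/(5\Lambda)$. Since $H_i(A)\succeq0$, (4) also gives

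$$t_iS^{-2}=J_i-H_i(\widehat A)\preceq J_i+4\Lambda^2\zeta I\preceq2J_i.$$

Finally, each group contributes at most $2\delta^2$ to $|t|_{p/2}$. ∎

Next we show that Reweight returns as long as $\theta$ is above the level promised by $W$. Put

$$\mathcal N=\|W^{1/2+\omega}\odot N\|_{\rm line},\qquad W'_{ij}=\min\{W_{ij},w_{ij}\}\,\mathbf 1\{\ell_{ij}>T\}.$$

The parameters satisfy $c_1B\ge\gamma_0^8\,n^{1/(2\omega)-\eta}$ and $\gamma_0^8\ge\Lambda^{-C}$. The hypothesis on $W$ therefore gives

$$\|W\|_\infty\le c_1B.\tag{5}$$

**Lemma 11 (Comparator).** *There is an event $\mathcal G_W$ of probability at least $1-n^{-3}$ on which the following holds. In every round with $|\Delta|_p\le\theta$ and $n\theta\ge\gamma_0^{-5}\mathcal N$, the non-negative matrix $W-W'$ has line sums at most $\gamma_0n$.*

*Proof.* For each of the at most $2\Lambda$ possible values of $\theta$, put

$$\Theta=B^\omega\tau=\gamma_0^4\Lambda^{-12}\sqrt n\,\theta .$$

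Call an entry *bad* if $W_{ij}^\omega\sigma_{ij}>c_1\Theta$. This is a deterministic set. The *mass* of a set of entries is the sum of $W$ over it. Let $\mathcal G_W$ be the event that, for every line and every value of $\theta$:

1. the entries with $\ell_{ij}\le T$ have mass at most $\gamma_0n/4$;
2. if the bad entries have mass above $\gamma_0n/4$, then those with $|N_{ij}|\ge\sigma_{ij}/2$ have mass above $\gamma_0n/16$.

The expected mass in item 1 is at most $qT\Lambda n=\gamma_0n/\Lambda$. In item 2, each entry qualifies independently with probability at least $1/2$. All summands are at most $B$. By Chernoff's bound, each statement fails with probability $\exp(-\Omega(\gamma_0n/B))\le n^{-10}$. A union bound gives the claimed probability.

Now fix a round as in the lemma. On any line, the bad entries with $|N_{ij}|\ge\sigma_{ij}/2$ have mass at most

$$\sum W_{ij}\Big(\frac{2W_{ij}^\omega N_{ij}}{c_1\Theta}\Big)^2\le\frac{4\mathcal N^2}{c_1^2\Theta^2}\le\frac{4\gamma_0^2\Lambda^{24}n}{c_1^2}\le\frac{\gamma_0n}{16}.$$

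By item 2, all the bad entries of the line have mass at most $\gamma_0n/4$. For an entry that is not bad, (5), the inequality $c_1^{1/\omega}\le c_1$, and Lemma 7(a) give

$$W_{ij}\le c_1\min\{B,(\Theta/\sigma_{ij})^{1/\omega}\}\le w_{ij}+1/n .$$

Each line sum of $W-W'$ is thus at most $\gamma_0n/4+\gamma_0n/4+1\le\gamma_0n$. ∎

**Lemma 12 (Reweighting succeeds).** *Suppose $\mathcal G$ and $\mathcal G_W$ hold, $|\Delta|_p\le\theta$ and $n\theta\ge\gamma_0^{-5}\mathcal N$. Then Reweight returns whenever it is called without features, or from Update with a valid input.*

*Proof.* Consider one query, and restrict all matrices to the current set $\mathcal I$. We claim that

$$K^*=W'+\widehat A-A\in\mathcal C(\mathcal I).$$

Lemma 11 implies $\|W-W'\|_2\le\gamma_0n$, so $\|K^*-E\|_2\le3\gamma_0n$. If features are given, (4) shows that $\|H_i(K^*-W)\|_2\le4\Lambda\gamma_0+4\Lambda^2\zeta\le\frac1{32\Lambda}$. The vector $t^*$ of Lemma 8(b) is then a witness. This proves the claim.

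If the query leads to step 4, it follows that

$$\langle Z,A-W'\rangle=\langle Z,\widehat A-K^*\rangle>\gamma_0n|\mathcal I| .$$

A heavy line has sum at least $\Lambda n$ in $A$ and at most $\Lambda n$ in $W'$. Hence the same inequality holds for $Z'$.

Define, with $0\log(0/x)=0$ for $x\ge0$,

$$\Phi=\sum_{i\in\mathcal I}\sum_j\Big(W'_{ij}\log\frac{W'_{ij}}{A_{ij}}-W'_{ij}+A_{ij}\Big)\ge0 .$$

After step 1, we have $A_{ij}\le1$ everywhere. Entries in the support of $W'$ are never read, so there $A_{ij}=w_{ij}/B\ge W'_{ij}/B$. Thus $\Phi\le(\Lambda\log B+1)n|\mathcal I|\le2\Lambda^2n|\mathcal I|$.

Step 4 changes $A$ in three stages. First, $A_{ij}$ is multiplied by $e^{-hZ'_{ij}}$. Since $|Z'_{ij}|\le3$ and $\sum A_{ij}\le4\Lambda n|\mathcal I|$, this changes $\Phi$ by at most

$$-h\langle Z',A-W'\rangle+9h^2\sum A_{ij}\le-\frac{\gamma_0^2\,n|\mathcal I|}{144\Lambda}.$$

Second, the cap on the mask lowers some entries to $w_{ij}\ge W'_{ij}$. This does not increase $\Phi$, because $x-W'_{ij}\log x$ is increasing for $x\ge W'_{ij}$. Third, the entries just read become zero. This does not increase $\Phi$ either, because $W'$ vanishes on them.

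A group is therefore retired after $O(\Lambda^3\gamma_0^{-2})$ queries. There are at most $2\Lambda$ groups, so the call stays within its budget. ∎

### B.5 Update

**Lemma 13 (Projection).** *Suppose $\mathcal G$ holds, $\widehat M$ has rank at most $k$, and $|\Delta|_p\le\theta$. If step (a) of Algorithm 1 completes, then $|M'-M^*|_2\le4\rho\theta$ and $|M'-M^*|_p\le2\theta$.*

*Proof.* The second bound follows from $|X|_p\le\theta$.

For the first, write the SVD of $\Delta$ as $PDQ^\top$ with $P^\top P=Q^\top Q=nI$. There are at most $2\Lambda$ columns, and $\|D\|_2\le\theta$. Form $\Delta'$ by zeroing the rows of $P$ and $Q$ whose squared norm exceeds $2\Lambda\rho^{-4}$. Then $\Delta'$ lies in the convex set of step (a). It differs from $\Delta$ on at most a $2\rho^4$ fraction of the entries, so Hölder's inequality gives

$$|\Delta-\Delta'|_2\le(2\rho^4)^{1/4}|\Delta|_4\le1.2\rho\theta .$$

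Let $G=X-\Delta'$, so that $\|G\|_{\rm fac}\le4\Lambda\rho^{-4}\theta$. Since $X$ is a projection onto a convex set,

$$\|G\|_F^2\le\langle\widehat F-\Delta',G\rangle=\langle\Delta-\Delta',G\rangle+\langle A-E,\Delta\odot G\rangle+\langle\widehat F-A\odot\Delta,G\rangle .$$

We have $\|\Delta\|_*\le\sqrt{2\Lambda}\,n\theta$. By (1) and Lemma 10, the last two terms sum to at most

$$(\sqrt{2\Lambda}+1)\,\gamma_1n^2\theta\,\|G\|_{\rm fac}\le n^2\rho^2\theta^2 .$$

Thus $|G|_2^2\le1.2\rho\theta|G|_2+\rho^2\theta^2$. This gives $|G|_2\le2.2\rho\theta$, and so $|X-\Delta|_2\le4\rho\theta$. ∎

**Lemma 14 (Update, main).** *Suppose $\mathcal G$ holds and $|\Delta|_p\le\theta$. If Update returns $M''$ on a valid input, then $M''$ has rank at most $k$, and*

$$|M''_{ij}-M^*_{ij}|\le g_i+\sqrt\Lambda\,d_j\qquad\text{for some }g\text{ with }|g|_p\le\Lambda^5\delta .$$

*Proof.* The rank bound follows from Lemma 8(a). Substitute $\widehat M_{ij}=\langle a_i^*,y_j\rangle+b_{ij}-\Delta_{ij}$ into the definition of $a_i$. This gives

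$$J_i(a_i-a_i^*)=v_i-t_iS^{-1}x_i^*,$$

where

$$v_i=\frac1n\sum_j\Big[A_{ij}b_{ij}+(F_{ij}-A_{ij}\Delta_{ij})+(\widehat F-F)_{ij}+(\widehat A-A)_{ij}(b_{ij}-\Delta_{ij})\Big]y_j .$$

We bound the four contributions to $\|v_i\|$.

- By Lemma 8(a), the first is at most $2\Lambda(Ad)_i/n+40\Lambda^{5/2}\delta$.
- By (3), the second is $O(\Lambda^{3/2}\gamma_0\theta)$.
- Validity gives $|b_{ij}-\Delta_{ij}|\le(\sqrt\Lambda\,n^{1/p}/\rho+5\Lambda+n^{2/p})\theta\le\tau$. On $\mathcal G$, each coordinate of the third and fourth contributions is therefore at most $2\sqrt\Lambda\,\zeta\tau$. Each of these two has norm at most $2\Lambda\gamma_0\theta$.

Since $\gamma_0\theta\le\delta$, we obtain $\|v_i\|\le2\Lambda(Ad)_i/n+O(\Lambda^{5/2}\delta)$.

For the ridge term, Lemma 10(c) gives $\|J_i^{-1/2}\sqrt{t_i}S^{-1}\|_2\le\sqrt2$ and $\|J_i^{-1}\|_2\le5\Lambda$. Hence $\|J_i^{-1}t_iS^{-1}x_i^*\|\le\Lambda\sqrt{10t_i}$. Altogether,

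$$\|a_i-a_i^*\|=O\big(\Lambda^2(Ad)_i/n+\Lambda^{7/2}\delta+\Lambda\sqrt{t_i}\big).$$

Lemmas 6 and 10 give $|Ad/n|_p\le|d|_1+\rho^2|d|_p\le2\delta$ and $|\sqrt t|_p\le2\sqrt\Lambda\,\delta$. Take $g_i=2\sqrt\Lambda\|a_i-a_i^*\|+5\Lambda\delta$. Then $|g|_p=O(\Lambda^4\delta)\le\Lambda^5\delta$. The entrywise bound follows from $M''_{ij}-M^*_{ij}=\langle a_i-a_i^*,y_j\rangle-b_{ij}$. ∎

### B.6 Putting everything together: proofs of the main theorems

*Proof of Theorems 1 and 3.* We show that on $\mathcal G$ the algorithm maintains

$$\mathrm{rank}(\widehat M)\le k,\qquad|\widehat M-M^*|_p\le\theta.\tag{6}$$

This holds initially, since (A1) gives $\|M^*\|_\infty\le\Lambda/n$.

If $B<1$, the algorithm stops at once and (6) holds. Part 2 is then vacuous: (A2) forces $\|W\|_\infty\ge1/2$, which contradicts (5), and the derivation of (5) did not use $B\ge1$.

Let $B\ge1$, and suppose (6) holds at the start of a round. By Lemma 13, the input to step (b) is valid, with $\delta_1=4\rho\theta$. Let $d'_i=\|(M''-M^*)^i\|/\sqrt n$. Lemma 14 gives

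$$|d'|_p\le(\Lambda^5+\sqrt\Lambda)\,\delta_1\le\Lambda^6\rho\theta=:\delta_2 .$$

So the input to step (c) is valid too. The transposed form of Lemma 14 gives

$$|M'''-M^*|_p\le\Lambda^5\delta_2+\sqrt\Lambda\,|d'|_p\le2\Lambda^{11}\rho\theta\le\theta/2 .$$

A completed round therefore preserves (6). An interrupted round changes neither $\widehat M$ nor $\theta$. At termination, (6) yields $\|\widetilde M-M^*\|_F\le n\theta$ and $\|\widetilde M-M^*\|_\infty\le n^{2/p}\theta$. This proves part 1.

Suppose $\mathcal G_W$ holds as well. We have shown that every input to Update is valid. By Lemma 12, no round with $n\theta\ge\gamma_0^{-5}\mathcal N$ is interrupted. Hence

$$\mathrm{err}=n\theta\le\max\{\epsilon,\ \gamma_0^{-5}\mathcal N\}.$$

Finally, $\gamma_0^{-5}=\Lambda^{240p}\le\Lambda^C$, and $1/2+\omega$ equals $7/6$ or $3/2$ in the two cases. This proves part 2. ∎

## C Proof of the lower bound

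*Proof of Theorem 4.* We construct a random instance and then fix its hidden variables. Let $x$ be uniform in $\{\pm1\}^n$, and let $M^*_{ij}=ax_i$ for a number $a>0$ chosen below. At the end, the data are divided by $na$, so that $\|M^*\|_2=1$.

**Gaussian noise.** Let $\Omega$ contain each entry independently with probability $1/L$, and put $W=L\mathbf 1_\Omega$. Give the noise standard deviation $1$ on $\Omega$ and $s$ elsewhere, where

$$s=\max\{2L^{2/3},\ c_0^2L^2/n\},\qquad a=c_0s/\sqrt n,$$

and $c_0$ is a small constant.

Seginer [2000] proved that $\mathbb E\|G\|_2=O(\mathbb E\|G\|_{\rm line})$ for every matrix $G$ with i.i.d. centered entries. Both $\mathbf 1_\Omega(i,j)$ and $\mathbf 1_\Omega(i,j)N_{ij}^2$ have moment generating function at most $e^{1/L}$ at $1/4$. Their largest line sums therefore have expectation $O(n/L+\log n)=O(n/L)$. Apply Seginer's theorem and Markov's inequality to $W-E$ and $W\odot N$, and Chernoff's bound to the line sums of $W$. With probability at least $11/12$,

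$$\|W-E\|_2,\ \|W\odot N\|_2=O(\sqrt{nL}),\quad\text{and all line sums of }W\text{ lie in }[n/2,2n].\tag{7}$$

The singular vectors of $M^*$ have entries $\pm1/\sqrt n$, so (7) gives all the required properties of $W$.

After averaging over $\Omega$, the noise is i.i.d. with density $f=L^{-1}\phi_1+(1-L^{-1})\phi_s$, where $\phi_s$ is the $N(0,s^2)$ density. Let the superscripts $\pm$ denote shifts by $\pm a$. Then

$$\int\big(\sqrt{f^+}-\sqrt{f^-}\big)^2\le\int\frac{(f^+-f^-)^2}{f^++f^-}\le\frac4{L^2}\int\frac{(\phi_1^+-\phi_1^-)^2}{\phi_s^++\phi_s^-}+4\int\frac{(\phi_s^+-\phi_s^-)^2}{\phi_s^++\phi_s^-}.$$

The last integral is at most $2\int(\sqrt{\phi_s^+}-\sqrt{\phi_s^-})^2\le2a^2/s^2$. The preceding one is at most $2\int\phi_1^2/\phi_s=O(s)$. When $a\le1$, it is also $O(sa^2)$, because its numerator at $z$ is $O(a^2e^{-z^2/2})$ and its denominator is at least a constant times $s^{-1}e^{-z^2/4}$. For either value of $s$, the total is

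$$O\big(L^{-2}s\min\{1,a^2\}+a^2/s^2\big)=O(c_0^2/n).$$

Squared Hellinger distance is subadditive over products. For small $c_0$, the two possible laws of a row of $M$ therefore have total variation distance at most $1/5$. The other rows are independent of this row and of its sign. So any guess of $x_i$ is wrong with probability at least $2/5$.

Guess $x_i$ by the sign of $\sum_j\widetilde M_{ij}$. With probability at least $1/3$, at least $n/10$ guesses are wrong. Multiplying $\widetilde M-M^*$ by $\mathbf 1/\sqrt n$ then gives

$$\|\widetilde M-M^*\|_2\ge na/\sqrt{10}\ge na/4 .$$

This and (7) hold together with probability at least $1/4$. On that event, $na/\|W\odot N\|_2$ is at least a constant times $s/\sqrt L$, and hence at least a constant times $\max\{L^{1/6},L^{3/2}/n\}$. By averaging, some fixed pair $(x,\Omega)$ gives the event conditional probability at least $1/4$. This is the required instance.

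**Symmetric noise.** Let $N$ have i.i.d. standard Gaussian entries, and let $a=c_0/\sqrt n$. Choose $z=O(1/L)$ with $\Pr[|N_{ij}|\le z]=1/L$, and put $W_{ij}=L\,\mathbf 1\{|N_{ij}|\le z\}$. The same arguments give (7), now with $\|W\odot N\|_2=O(z\sqrt{nL})=O(\sqrt{n/L})$. They also give error at least $na/4=c_0\sqrt n/4$, jointly with probability at least $1/4$. The ratio is at least a constant times $\sqrt L$.

Fix $x$ and all the magnitudes $|N_{ij}|$ by averaging. Then $W$ is deterministic, and the noise entries are independent and symmetric. ∎
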